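# A GAUSS–MARKOV THEOREM FOR BIASED AND NONLINEAR ESTIMATORS IN ILL-CONDITIONED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the least variance that an arbitrary, possibly nonlinear, estimator can have when its bias is bounded on an ellipsoid. The setting is the linear model in which only the mean and covariance of the noise are known. Bias and variance are taken in the worst case over all such noise laws. The main theorem shows that every estimator is matched by a *linear* estimator with no larger variance and no larger worst-case bias on the ellipsoid. This holds for every model matrix and every positive definite noise covariance, with no loss of a constant. Conversely, ellipsoids are the only symmetric convex bodies with this property in all models and all coordinates. We also show that the *minimum-variance pseudo-unbiased low-rank estimator* remains exactly optimal when its competitors may extract their $r$ features by any continuous map. In suitable coordinates, it comes within a sharp factor $2$ of every estimator in both standard deviation and worst-case bias on an ellipsoid.

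## 1. INTRODUCTION

In an ill-conditioned linear model, the Gauss–Markov estimator has a very large variance, and every practical remedy accepts some bias in order to reduce it. Examples are *ridge regression* [1], Marquardt's *rank reduction* [2] and *linear minimax estimation* on ellipsoids [3, 4]. Yamada and Elbadraoui [5] gave rank reduction a variational meaning. Among linear estimators of rank at most $r$, they first minimized the bias and then the variance. The solution is now called *MV-PURE* (see also [6]). Minimum-variance estimators under other norm constraints on the bias matrix are derived in [7].

The finite-sample optimality in these results is relative to linear competitors. Hansen [8] removed linearity from the hypotheses of the Gauss–Markov theorem. However, an estimator that is unbiased under all noise laws of finite variance is automatically linear [9, 10]. Once bias is allowed, the competitors do include nonlinear methods such as thresholding, constrained least squares and trained networks.

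For biased nonlinear estimators, Low [11] found the exact trade-off between bias and variance for one scalar linear functional in Gaussian noise. The *uniform Cramér–Rao bound* [12, 13] constrains the derivative of the bias at a point, rather than its size on a set. Derumigny and Schmidt-Hieber [14] obtained lower bounds in several high-dimensional models, up to constants. In mean squared error (MSE) under Gaussian noise, linear estimators are known to be minimax asymptotically [4], or up to constant or logarithmic factors [15, 16], on suitable sets.

Three questions remain for the model of [5], which specifies only two moments of the noise: (i) *Can a nonlinear estimator improve on the best linear trade-off between bias and variance?* (ii) *How does the answer depend on the set where the bias is controlled?* (iii) *Is MV-PURE optimal, or nearly so, among nonlinear estimators?*

The 1st goal of this paper is to answer (i) and (ii), with bias and variance taken in the worst case over the noise law. No improvement is possible on an ellipsoid (Theorem 1). On any other symmetric convex body, it is possible for some model and some choice of coordinates (Theorem 2). The 2nd goal is to answer (iii) in the same setting. Theorem 3 extends the optimality theorem of [5] to nonlinear low-rank estimators. Theorem 4 compares MV-PURE, in suitable coordinates, with all estimators on an ellipsoid. The worst case over the noise law is essential: Theorem 1 fails if the noise is known to be Gaussian (Remark 3(c)).

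## 2. PRELIMINARIES

### A. Bias and variance under the Gauss–Markov assumptions

We observe
$$y=L\beta+\varepsilon\in\mathbb R^m, \tag{1}$$
where $L\in\mathbb R^{m\times n}$ is known and $\beta\in\mathbb R^n$ is unknown. The law of $\varepsilon$ belongs to the class $\mathcal N(Q)$ of all laws with mean zero and a given covariance $Q\succ0$. The components of $\varepsilon$ need not be independent.

An *estimator* is any Borel map $\delta:\mathbb R^m\to\mathbb R^n$. With $\|\cdot\|$ the Euclidean norm, put
$$\operatorname{Bias}(\delta,\beta):=\sup_{\mathcal N(Q)}\|E\delta(y)-\beta\|,\qquad
\operatorname{Var}(\delta,\beta):=\sup_{\mathcal N(Q)}E\|\delta(y)-E\delta(y)\|^2,$$
and $\operatorname{MSE}(\delta,\beta):=\sup_{\mathcal N(Q)}E\|\delta(y)-\beta\|^2$. A quantity is infinite if a required moment does not exist. For a linear estimator $\Phi\in\mathbb R^{n\times m}$ the noise law is irrelevant, and
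$$\operatorname{Bias}(\Phi,\beta)=\|(\Phi L-I)\beta\|,\qquad \operatorname{Var}(\Phi,\beta)=\operatorname{tr}(\Phi Q\Phi^t).$$
Replacing $y$ by $Q^{-1/2}y$, we may assume $Q=I$ whenever convenient.

For $M\succeq0$ we write
$$\mathcal E_M:=\{\beta\in\mathbb R^n:\beta^tM\beta\le1\}.$$
We call $\mathcal E_M$ an ellipsoid even when $M$ is singular. No relation between $M$, $L$ and $Q$ is assumed.

### B. Rank reduction

Let $s=\operatorname{rank}L$ and $H:=L^tQ^{-1}L$. Take a singular value decomposition
$$Q^{-1/2}L=\sum_{k=1}^s\sigma_ku_kv_k^t,\qquad \sigma_1\ge\dots\ge\sigma_s>0 .$$
For $r\le s$, MV-PURE [5] has the least variance among the minimizers of $\|\Phi L-I\|_F$ subject to $\operatorname{rank}\Phi\le r$. It can be written as Marquardt's estimator for the whitened data:
$$\Phi_r^*=\sum_{k\le r}\sigma_k^{-1}v_ku_k^tQ^{-1/2},\qquad \operatorname{tr}(\Phi_r^*Q\Phi_r^{*t})=\sum_{k\le r}\sigma_k^{-2}. \tag{2}$$

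This estimator depends on the coordinates chosen for $\beta$. For $Z\in\mathbb R^{n\times r}$ with $Z^tHZ=I_r$, put
$$\Phi_Z:=ZZ^tL^tQ^{-1}, \tag{3}$$
with $\Phi_Z=0$ if $r=0$. Its variance is $\|Z\|_F^2$. Let the columns of $Z'$ be a basis of $\ker(Z^tH)$, scaled so that $Z'^tHZ'\prec I$, and let $W=[Z,Z']$. Then $\Phi_Z$ equals $W$ times the estimator (2) for the model matrix $LW$. We therefore call $\Phi_Z$ an *MV-PURE in suitable coordinates*.

**Remark 1** *(Standard tools)* Besides eigenvalue interlacing, we use the following facts.

(a) If $F$ is continuous and convex–concave on a product of compact convex sets, then $\min\max F=\max\min F$ [17].

(b) A continuous map from a sphere in $\mathbb R^{r+1}$ to $\mathbb R^r$ takes equal values at two antipodal points (Borsuk–Ulam).

(c) The contact points of a symmetric convex body with its enclosing ellipsoid of least volume span $\mathbb R^n$ [18].

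(d) The positive part of a symmetric matrix $X$ satisfies $\operatorname{tr}X_+=\max\{\operatorname{tr}(YX):0\preceq Y\preceq I\}$. □

## 3. MINIMUM-VARIANCE ESTIMATION OVER ALL ESTIMATORS

### A. Two problems

The first problem drops both linearity and unbiasedness from the Gauss–Markov problem.

**Problem 1** *(Minimum variance under a bias constraint)* Given $K\subset\mathbb R^n$ and $b\ge0$,
$$\text{minimize }\ \sup_{\beta\in K}\operatorname{Var}(\delta,\beta)\quad\text{subject to }\ \sup_{\beta\in K}\operatorname{Bias}(\delta,\beta)\le b .$$

The second drops linearity from the problem of [5]. Let $\mathcal R_r$ be the set of estimators $\delta$ that satisfy $\sup_\beta\operatorname{Var}(\delta,\beta)<\infty$ and factor as $\delta=g\circ f$, with $f:\mathbb R^m\to\mathbb R^r$ continuous and $g$ arbitrary. Fix any radius $\rho>0$ and define
$$d_k(\delta):=\inf_{\dim F=k}\ \sup_{\beta\in F,\ \|\beta\|=\rho}\frac{\operatorname{Bias}(\delta,\beta)}{\rho},\qquad k=1,\dots,n, \tag{4}$$
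where $F$ ranges over subspaces of $\mathbb R^n$. Clearly $d_1\le\dots\le d_n$.

**Problem 2** *(Nonlinear minimum-variance pseudo-unbiased low-rank estimation)* Given $r\le s$,
$$\text{minimize }\ \sup_{\beta}\operatorname{Var}(\delta,\beta)\quad\text{subject to }\ \delta\in\arg\min_{\delta'\in\mathcal R_r}\sum_{k=1}^nd_k(\delta')^2 .$$

**Remark 2** For linear $\Phi$, the Courant–Fischer formula shows that the $d_k(\Phi)$ are the singular values of $\Phi L-I$. Hence $\sum_kd_k(\Phi)^2=\|\Phi L-I\|_F^2$. Replacing $\mathcal R_r$ by the matrices of rank at most $r$ gives exactly the problem of [5]. □

### B. Linearization and the main theorem

The next lemma extracts a linear estimator from an arbitrary one. It combines the finite-difference idea of Chapman and Robbins [19] with a change of the noise law, as in [8].

**Lemma 1** *(Linearization along orthogonal directions)* *Let $\beta_1,\dots,\beta_k\in\mathbb R^n$ satisfy $\beta_i^tH\beta_j=0$ for $i\ne j$. For every estimator $\delta$ there is $\Phi\in\mathbb R^{n\times m}$ such that*
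$$\operatorname{tr}(\Phi Q\Phi^t)\le\operatorname{Var}(\delta,0),\qquad
\|(\Phi L-I)\beta_i\|\le\max_\pm\operatorname{Bias}(\delta,\pm\beta_i)\quad(i=1,\dots,k).$$

*Proof.* Let $Q=I$. The vectors $L\beta_i$ are pairwise orthogonal. Choose an orthonormal basis $e_1,\dots,e_m$ and numbers $t_j\ge0$ so that each nonzero $L\beta_i$ is one of the $t_je_j$. Put $c_j=(1+t_j^2)^{1/2}$.

Let $\zeta_1,\dots,\zeta_m$ be independent, with
$$P(\zeta_j=c_j)=P(\zeta_j=-c_j)=\frac1{2c_j^2},\qquad P(\zeta_j=0)=1-\frac1{c_j^2}.$$
Then $y^0:=\sum_j\zeta_je_j$ has mean zero and covariance $I$, so it is an admissible observation at $\beta=0$. Define
$$\Phi:=E\big[\delta(y^0)(y^0)^t\big].$$
The variables $1,\zeta_1,\dots,\zeta_m$ are orthonormal. Bessel's inequality therefore gives
$$\|\Phi\|_F^2=\sum_j\|E[\zeta_j\delta(y^0)]\|^2\le E\|\delta(y^0)-E\delta(y^0)\|^2\le\operatorname{Var}(\delta,0).$$

Suppose $L\beta_i=t_je_j\ne0$. Form $y^\pm$ from $y^0$ by replacing $\zeta_j$ with an independent variable $\zeta^\pm\in\{c_j,-c_j\}$ such that $P(\zeta^\pm=c_j)=(1\pm t_j/c_j)/2$. This variable has mean $\pm t_j$ and variance $c_j^2-t_j^2=1$. Hence $y^\pm$ is an admissible observation at $\pm\beta_i$. With $h(u):=E[\delta(y^0)\mid\zeta_j=u]$, we have
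$$\frac{E\delta(y^+)-E\delta(y^-)}2=t_j\,\frac{h(c_j)-h(-c_j)}{2c_j}=t_jE[\zeta_j\delta(y^0)]=\Phi L\beta_i .$$
Consequently
$$(\Phi L-I)\beta_i=\tfrac12\big(E\delta(y^+)-\beta_i\big)-\tfrac12\big(E\delta(y^-)+\beta_i\big). \tag{5}$$
If $L\beta_i=0$, then $y^\pm:=y^0$ is admissible at $\pm\beta_i$ and (5) holds again. The triangle inequality finishes the proof. □

The matrix in Lemma 1 depends on the chosen directions. On an ellipsoid, a single matrix serves all directions.

**Theorem 1** *(Gauss–Markov theorem for biased and nonlinear estimators)* *Let $L$, $Q\succ0$ and $M\succeq0$ be arbitrary. Suppose that an estimator $\delta$ satisfies*
$$\operatorname{Var}(\delta,0)\le V<\infty,\qquad \sup_{\beta\in\mathcal E_M}\operatorname{Bias}(\delta,\beta)\le b<\infty. \tag{6}$$
*Then there is a linear estimator $\Phi$ with*
$$\operatorname{tr}(\Phi Q\Phi^t)\le V,\qquad(\Phi L-I)^t(\Phi L-I)\preceq b^2M .$$
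*In particular, whenever Problem 1 with $K=\mathcal E_M$ has a finite value, it has a linear solution, and its value is*
$$\min\{\operatorname{tr}(\Phi Q\Phi^t):(\Phi L-I)^t(\Phi L-I)\preceq b^2M\}. \tag{7}$$

*Proof.* Put $\mathcal C:=\{\Phi:\operatorname{tr}(\Phi Q\Phi^t)\le V\}$ and $\mathcal S:=\{S\succeq0:\operatorname{tr}S=1\}$. Both sets are compact and convex. The function
$$F(\Phi,S):=\operatorname{tr}\big(S[(\Phi L-I)^t(\Phi L-I)-b^2M]\big)$$
is convex in $\Phi$ and linear in $S$.

Fix $S\in\mathcal S$ and $\eta>0$. Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $S^{1/2}HS^{1/2}$, and put $\beta_i:=S^{1/2}q_i$. Then
$$S=\sum_i\beta_i\beta_i^t,\qquad\beta_i^tH\beta_j=0\quad(i\ne j).$$
Divide each nonzero $\beta_i$ by $(\beta_i^t(M+\eta I)\beta_i)^{1/2}$. The resulting vectors and their negatives lie in $\mathcal E_M$. Lemma 1, applied to them, gives $\Phi\in\mathcal C$ with
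$$\|(\Phi L-I)\beta_i\|^2\le b^2\beta_i^t(M+\eta I)\beta_i\quad\text{for all }i.$$
Summing over $i$ yields $F(\Phi,S)\le b^2\eta$.

Since $S$ and $\eta$ were arbitrary, $\max_{\mathcal S}\min_{\mathcal C}F\le0$. By Remark 1(a), one $\Phi\in\mathcal C$ satisfies $F(\Phi,S)\le0$ for all $S\in\mathcal S$. This is the asserted matrix inequality. □

**Remark 3**

(a) For $M=0$ the conclusion is $\Phi L=I$. Thus the Gauss–Markov variance bound holds for every estimator whose bias is merely bounded.

(b) Let $s=n$ and $M=\sum_ka_k^{-2}v_kv_k^t$ with $a_k>0$. Then (7) equals
$$\sum_{k=1}^n\sigma_k^{-2}\,(1-b/a_k)_+^2 . \tag{8}$$
Indeed, for $Q=I$, Lemma 1 at the points $a_kv_k$ gives $\sigma_k\|\Phi u_k\|\ge1-b/a_k$. Equality in (8) is attained by weighting the singular components with Pinsker's factors $(1-b/a_k)_+$ [4]. The lower bound uses only the points $0$ and $\pm a_kv_k$. Hence, in this aligned model, (8) is also exact on the sparsity-type set $\{\beta:\sum_k|v_k^t\beta|/a_k\le1\}$.

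(c) Theorem 1 fails if $\mathcal N(Q)$ is replaced by the Gaussian law alone. Take $L=M=I_2$, $Q=\operatorname{diag}(2,1)$ and $b=1/2$. By (8), the best linear estimator is $y/2$, with variance $3/4$. For $\beta=(x_1,x_2)$, let
$$\varphi(\beta):=(7x_1-6x_1^3-27x_1x_2^2,\ \ -17x_2+36x_1^2x_2+18x_2^3).$$
Then $2\partial_1\varphi_1+\partial_2\varphi_2=-3$, and $\beta^t\varphi(\beta)=1-3x_1^2x_2^2>0$ on the unit circle. Let $\tilde\varphi(y)$ be the polynomial whose Gaussian mean is $\varphi(\beta)$. For small $\theta>0$, the estimator $y/2+\theta\tilde\varphi(y)$ has bias below $1/2$ on the whole disc. By Gaussian integration by parts, its variance is $3/4-3\theta+O(\theta^2)$, uniformly on the disc. □

### C. Only ellipsoids have the Gauss–Markov property

Theorem 1 applies to every invertible linear image of an ellipsoid. No other symmetric convex body shares this property.

**Theorem 2** *(Converse)* *Let $K=-K\subset\mathbb R^n$ be compact and convex with nonempty interior, and not an ellipsoid. Then there are an invertible $W$, a model (1) with $m=n$ and $L$ invertible, and a Lipschitz estimator $\delta$ with the following property. Every linear estimator whose worst-case bias on $WK$ is at most that of $\delta$ has variance strictly greater than $\sup_{\beta\in\mathbb R^n}\operatorname{Var}(\delta,\beta)$.*

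*Proof.* *Step 1: a gap between contact points.* After a linear map, which is absorbed in $W$, the enclosing ellipsoid of least volume is the unit ball. The contact set $C:=\{x\in K:\|x\|=1\}$ is closed and symmetric, and it spans $\mathbb R^n$. It is not the whole sphere, since $K$ is not the ball.

If $C$ contained the great circle through any two of its independent points, then $\mathbb RC$ would be a subspace and $C$ would be the sphere. So there is a plane $F$ such that $C\cap F$ contains two independent points but not the whole circle. Let $p,q$ be the endpoints of a maximal open arc of this circle that misses $C$. The arc is shorter than $\pi$, so $p$ and $q$ are independent. Write $x=\alpha p+\omega q+x_\perp$ with $x_\perp\perp F$. Then
$$\alpha\omega\le0\ \text{ on }C\cap F,\quad\text{with equality only at }\pm p,\pm q. \tag{9}$$

*Step 2: the model.* Put $S:=pp^t+qq^t$. Choose $\ell,w\in\mathbb R^n$ with
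$$\ell^t p=2,\qquad \ell^t q=1,\qquad w^tp=1,\qquad w^tq=-3 .$$
Then $\ell^tSw=-1$. Let $\Gamma$ be the sum of $Sww^tS$ and the orthogonal projector onto $\ell^\perp$. Then $\Gamma\succ0$ and $\Gamma\ell=-Sw$. Define
$$\Phi_0:=S\Gamma^{-1},\qquad W:=I+\Phi_0=(\Gamma+S)\Gamma^{-1},\qquad L:=W^{-1},\qquad Q:=\tau^2\Gamma,$$
where $\tau>0$ is chosen below. Thus $\beta=Wx$ with $x\in K$, and $y=x+\varepsilon$.

The bias vector of $\Phi_0$ is $-x$, so its worst-case bias is $1$. Its variance is $\tau^2V_0$, where $V_0:=\operatorname{tr}(\Phi_0\Gamma\Phi_0^t)$. Since $(\Phi_0-W)S+\Phi_0\Gamma=0$, the matrix $\Phi_0$ minimizes the convex function
$$\|(\Phi-W)p\|^2+\|(\Phi-W)q\|^2+\operatorname{tr}(\Phi\Gamma\Phi^t).$$
The minimum is $2+V_0$. Hence every linear estimator with worst-case bias at most $1$ has variance at least $\tau^2V_0$.

*Step 3: a nonlinear correction.* Let $g(t):=\operatorname{sign}(t)(|t|-1)_+$ and $\varphi(x):=Ax+g(\ell^tx)w$. Here $A$ is the symmetric matrix with
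$$x^tAx=-\tfrac23\alpha^2+\tfrac13\omega^2-\kappa_1\alpha\omega+\kappa_2\|x_\perp\|^2 .$$
For any $\kappa_1,\kappa_2$ we have $\operatorname{tr}(AS)=-1/3$, and $x^t\varphi(x)=1/3$ at $\pm p,\pm q$. By (9) and compactness, a large $\kappa_1$ makes $x^t\varphi(x)>0$ on $C\cap F$. A large $\kappa_2$ then makes it positive on all of $C$.

Let $\Lambda$ be a Lipschitz constant of $\varphi$, and put $\delta(y):=\Phi_0y+\theta\varphi(y)$. We have $\Phi_0^tw=-\ell$ and $\Gamma\Phi_0^t=S$, and $g$ is nondecreasing. For every $x\in\mathbb R^n$ and every law in $\mathcal N(Q)$, it follows that
$$E\big[(\Phi_0\varepsilon)^t(\varphi(x+\varepsilon)-\varphi(x))\big]
=\tau^2\operatorname{tr}(AS)-E\big[\ell^t\varepsilon\,\big(g(\ell^tx+\ell^t\varepsilon)-g(\ell^tx)\big)\big]\le-\frac{\tau^2}3 .$$
The variance of $\delta(y)$ is at most $E\|\delta(x+\varepsilon)-\delta(x)\|^2$. Therefore
$$\sup_\beta\operatorname{Var}(\delta,\beta)\le\tau^2\big(V_0-\tfrac23\theta+\theta^2\Lambda^2\operatorname{tr}\Gamma\big). \tag{10}$$
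Also,
$$\operatorname{Bias}(\delta,Wx)\le\|x-\theta\varphi(x)\|+\theta\Lambda\tau(\operatorname{tr}\Gamma)^{1/2}. \tag{11}$$

On a neighborhood of $C$, the function $x^t\varphi(x)$ is bounded below by a positive constant. On the rest of $K$, the norm $\|x\|$ stays away from $1$. Hence $\max_K\|x-\theta\varphi(x)\|<1$ for all small $\theta>0$. Fix such a $\theta$ for which (10) is below $\tau^2V_0$. Then choose $\tau$ so small that (11) is below $1$ on $K$. Step 2 completes the proof. □

### D. Optimality of MV-PURE among nonlinear estimators

**Theorem 3** *(Solution of Problem 2)* *For every estimator $\delta$ and every radius $\rho>0$ in (4),*
$$\operatorname{Var}(\delta,0)\ \ge\ \sum_{k=1}^s\frac{(1-d_k(\delta))_+^2}{\sigma_k^2}. \tag{12}$$
*For any prescribed $0\le d_1\le\dots\le d_s\le1$, a linear estimator attains equality. Moreover, for every $r\le s$, the MV-PURE $\Phi_r^*$ solves Problem 2.*

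*Proof.* Let $Q=I$. Let $p$ be the number of indices with $d_k<1$. We may assume $p\ge1$. Take $0<\eta<1-d_p$. For each $k\le p$, choose a $k$-dimensional subspace $F_k$ on which the supremum in (4) is at most $d_k+\eta$.

The matrix $L$ is injective on $F_k$. Otherwise there is $\beta\in F_k$ with $L\beta=0$ and $\|\beta\|=\rho$, and Lemma 1 gives $\rho\le(d_k+\eta)\rho$, which is false. Hence $p\le s$, and we can successively choose $w_k\in F_k$ so that $Lw_1,\dots,Lw_p$ are orthonormal.

Apply Lemma 1 to the vectors $\rho w_k/\|w_k\|$. The resulting $\Phi$ satisfies $\|\Phi Lw_k\|\ge(1-d_k-\eta)\|w_k\|$. Thus
$$\operatorname{Var}(\delta,0)\ge\sum_{k\le p}\|\Phi Lw_k\|^2\ge\sum_{k\le p}(1-d_k-\eta)^2\|w_k\|^2 .$$

For $j\le p$, let $Z=[w_1,\dots,w_j]$, so that $Z^tHZ=I$. The eigenvalues of $(Z^tZ)^{-1}$ are those of the compression of $H$ to the range of $Z$. Interlacing gives
$$\sum_{k\le j}\|w_k\|^2\ge\sum_{k\le j}\sigma_k^{-2}.$$
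The weights $(1-d_k-\eta)^2$ are nonincreasing. Summation by parts and $\eta\to0$ now give (12). Equality holds for $\Phi=\sum_k(1-d_k)\sigma_k^{-1}v_ku_k^t$.

Next let $\delta=g\circ f\in\mathcal R_r$. We first show that
$$\|\delta(L\beta)-\beta\|\le\operatorname{Bias}(\delta,\beta). \tag{13}$$
Fix $\xi$ with law in $\mathcal N(I)$. Let $\varepsilon$ equal $\xi/\sqrt t$ with probability $t$, independently of $\xi$, and equal $0$ otherwise. This noise is admissible. By the law of total variance,
$$\|E\delta(y)-\delta(L\beta)\|^2\le\frac t{1-t}\operatorname{Var}(\delta,\beta).$$
Letting $t\to0$ proves (13).

We now use the Borsuk–Ulam argument from the theory of nonlinear widths [20]. Every subspace of dimension $r+1$ contains a vector $\beta$ with $\|\beta\|=\rho$ and $f(L\beta)=f(-L\beta)$. The estimates at these two points coincide, so one of the two errors is at least $\rho$. By (13), $d_k(\delta)\ge1$ for all $k>r$.

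Hence $\sum_kd_k(\delta)^2\ge n-r$, and equality forces $d_1=\dots=d_r=0$. The estimator $\Phi_r^*$ attains equality. By (12), every minimizer has variance at least $\sum_{k\le r}\sigma_k^{-2}$, which is the variance in (2). □

### E. The price of pseudo-unbiasedness

We finally compare the estimators (3) with the solution of Problem 1. For diagonal problems one rounds each shrinkage weight to $0$ or $1$, which costs a factor $4$ in MSE [15, 21]. A related comparison for monotone spectral filters under Gaussian random design is proved in [22]. When $M$ and $H$ do not commute, the next lemma replaces rounding. A related statement, with a contraction in place of a projector, is the Datta–Renner lemma of quantum information theory (see [23]).

**Lemma 2** *(Rounding to a projector)* *Let $G,N\succeq0$ be $n\times n$ matrices and let $\lambda\ge2$. There is an orthogonal projector $P$ such that, with $\Pi:=I-P$,*
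$$\Pi G\Pi\preceq\lambda N,\qquad \operatorname{tr}(PG)\le\frac\lambda{\lambda-1}\operatorname{tr}(G-N)_+ .$$

*Proof.* The set of projectors is compact, so we may assume $N\succ0$. We construct an orthonormal basis $e_1,\dots,e_n$ and split the indices into a kept set $\mathcal A$ and a dropped set $\mathcal D$.

Start with $G_1=G$ and $N_1=N$. At step $i$, the matrices $G_i\succeq0$ and $N_i$ are supported on $F_i:=\{e_1,\dots,e_{i-1}\}^\perp$, and $N_i$ is positive definite there. Let $g_i$ and $\nu_i$ be their largest eigenvalues.

*If $g_i\ge\lambda\nu_i$,* put $i$ in $\mathcal A$. Let $e_i$ be a unit top eigenvector of $G_i$, and set
$$z_i:=\frac{N_ie_i}{(e_i^tN_ie_i)^{1/2}},\qquad G_{i+1}:=G_i-g_ie_ie_i^t,\qquad N_{i+1}:=N_i-z_iz_i^t .$$

*If $g_i<\lambda\nu_i$,* put $i$ in $\mathcal D$. Let $e_i$ be a unit top eigenvector of $N_i$, and set
$$c_i:=\frac{\lambda\nu_ie_i-G_ie_i}{(\lambda\nu_i-e_i^tG_ie_i)^{1/2}},\qquad
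G_{i+1}:=G_i-\lambda\nu_ie_ie_i^t+c_ic_i^t,\qquad N_{i+1}:=N_i-\nu_ie_ie_i^t .$$

In both cases the new matrices annihilate $e_i$, and $N_{i+1}$ is a Schur complement of $N_i$. In the second case $G_{i+1}$ agrees on $F_{i+1}$, as a quadratic form, with $G_i+c_ic_i^t\succeq0$. So the construction continues. It gives $\nu_1\ge\dots\ge\nu_n$, $\|z_i\|^2\le\nu_i$, $c_i\in F_i$ and $e_i^tc_i>0$.

Put $\Delta:=\sum_{\mathcal D}\nu_ie_ie_i^t$. Summing the updates, we obtain
$$G=\sum_{\mathcal A}g_ie_ie_i^t+\lambda\Delta-\sum_{\mathcal D}c_ic_i^t,\qquad N=\Delta+\sum_{\mathcal A}z_iz_i^t. \tag{14}$$
Let $P:=\sum_{\mathcal A}e_ie_i^t$. Then $\Pi G\Pi\preceq\lambda\Delta\preceq\lambda N$, which is the first claim.

For the second, put $D:=\lambda^{-1/2}P+\Pi$. Let $\Theta$ be the orthogonal projector onto the span of the independent vectors $Dc_i\in F_i$, $i\in\mathcal D$. Write $\theta_j:=e_j^t\Theta e_j\in[0,1]$. Gram–Schmidt in decreasing order of $i$ gives an orthonormal basis $w_i\in F_i$, $i\in\mathcal D$, of this span. Therefore
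$$\sum_{j=1}^n\nu_j\theta_j=\sum_{i\in\mathcal D}\sum_{j\ge i}\nu_j(e_j^tw_i)^2\le\sum_{i\in\mathcal D}\nu_i. \tag{15}$$

The matrix $Y:=I-D\Theta D$ satisfies $0\preceq Y\preceq I$ and $c_i^tYc_i=(1-1/\lambda)\|Pc_i\|^2$. Its diagonal entries are $1-\theta_i/\lambda$ on $\mathcal A$ and $1-\theta_i$ on $\mathcal D$. When (14) is substituted below, the terms containing $c_i$ cancel:
$$\begin{aligned}
\operatorname{tr}\big(Y(G-N)\big)-\Big(1-\frac1\lambda\Big)\operatorname{tr}(PG)
&=\sum_{\mathcal A}(1-\theta_i)\frac{g_i}\lambda+(\lambda-1)\sum_{\mathcal D}(1-\theta_i)\nu_i-\sum_{\mathcal A}z_i^tYz_i\\
&\ge\sum_{i=1}^n(1-\theta_i)\nu_i-\sum_{\mathcal A}\nu_i\ \ge\ 0 .
\end{aligned}$$
The first inequality uses $g_i\ge\lambda\nu_i$ on $\mathcal A$ and $\lambda\ge2$. The second is (15). Remark 1(d) finishes the proof. □

**Theorem 4** *(MV-PURE against all estimators)* *Let $L$, $Q\succ0$, $M\succeq0$ and the estimator $\delta$ be arbitrary.*

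(a) *If (6) holds and $\lambda\ge2$, some estimator (3) satisfies*
$$\sup_{\beta\in\mathcal E_M}\operatorname{Bias}(\Phi_Z,\beta)\le\lambda b,\qquad\operatorname{tr}(\Phi_ZQ\Phi_Z^t)\le\Big(\frac\lambda{\lambda-1}\Big)^2V .$$
*For each $\lambda\ge2$, the variance constant is best possible.*

(b) *If $R:=\sup_{\mathcal E_M}\operatorname{MSE}(\delta,\cdot)$ is finite, some estimator (3) satisfies $\sup_{\mathcal E_M}\operatorname{MSE}(\Phi_Z,\cdot)\le4R$.*

*Proof.* Let $Q=I$, and assume first that $s=n$. Put $B:=H^{-1/2}$, $G:=B^2$ and $\tilde M:=BMB$. The columns of $LB$ are orthonormal. Given an orthogonal projector $P$, let $Z$ be $B$ times an orthonormal basis of its range. Then $Z^tHZ=I$, and
$$\operatorname{Bias}(\Phi_Z,Bx)^2=x^t\Pi G\Pi x,\qquad\operatorname{tr}(\Phi_Z\Phi_Z^t)=\operatorname{tr}(PG). \tag{16}$$

(a) Take $\Phi$ from Theorem 1 and put $U:=\Phi LB$. Then $\|U\|_F^2\le V$ and $(B-U)^t(B-U)\preceq b^2\tilde M$. With $\lambda':=\lambda/(\lambda-1)$, the Cauchy–Schwarz inequality gives
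$$G\preceq\lambda(B-U)^t(B-U)+\lambda'U^tU\preceq\lambda b^2\tilde M+\lambda'U^tU .$$
Hence $\operatorname{tr}(G-\lambda b^2\tilde M)_+\le\lambda'V$. Apply Lemma 2 with $N=\lambda b^2\tilde M$ and use (16).

For sharpness, take $m=n=1$, $L=Q=M=1$ and $\delta(y)=hy$ with $1-1/\lambda<h<1$. The only estimators (3) are $0$ and $y$. The first violates the bias bound. The second has $h^{-2}$ times the variance of $\delta$. Let $h\downarrow1-1/\lambda$.

(b) Let $0\preceq Y\preceq I$ and $S:=Y/\max\{1,\operatorname{tr}(Y\tilde M)\}$. Let $q_i$ be orthonormal eigenvectors of $S^{1/2}\tilde MS^{1/2}$, and put $x:=\sum_i\pm S^{1/2}q_i$ with independent fair signs. Then $x$ has covariance $S\preceq I$, and $Bx\in\mathcal E_M$.

Let $x'$ be an independent copy of $x$. Let $\xi$ be independent of both, with mean zero and covariance $I-LBSBL^t\succeq0$. Conditionally on $x$, the vector $y:=LB(x+x')+\xi$ is an admissible observation at $Bx$. The same holds with $x'$ in place of $x$. Hence
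$$2R\ge E\|\delta(y)-Bx\|^2+E\|\delta(y)-Bx'\|^2\ge\tfrac12E\|B(x-x')\|^2=\operatorname{tr}(SG).$$
Equivalently,
$$\min_{0\le\mu\le R}\big[\operatorname{tr}(YG)-2\mu\operatorname{tr}(Y\tilde M)-2(R-\mu)\big]\le0\quad\text{for every }0\preceq Y\preceq I .$$
By Remark 1(a) and (d), some $\mu\in[0,R]$ satisfies $\operatorname{tr}(G-2\mu\tilde M)_+\le2(R-\mu)$. Apply Lemma 2 with $\lambda=2$ and $N=2\mu\tilde M$. By (16), the squared bias on $\mathcal E_M$ is at most $4\mu$ and the variance is at most $4(R-\mu)$.

Finally let $s<n$. Append to (1) the observations $\eta\beta+\varepsilon'$, with total noise covariance $I_{m+n}$, and let $\delta$ ignore them. Its bias, variance and MSE are unchanged. The full-rank case gives matrices $Z_\eta$ with $Z_\eta^t(H+\eta^2I)Z_\eta=I$ and with $\|Z_\eta\|_F$ bounded. Along a sequence $\eta\to0$, they have a fixed size and converge to some $Z$ with $Z^tHZ=I$. The variances $\|Z_\eta\|_F^2$ and the bias matrices $Z_\eta Z_\eta^t(H+\eta^2I)-I$ converge to those of $\Phi_Z$. All the bounds pass to the limit. □

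**Remark 4**

(a) With $\lambda=2$, Theorem 4(a) loses a factor $2$ in bias and a factor $2$ in standard deviation. No sharpness is claimed for the constant in Theorem 4(b).

(b) Theorem 3 concerns the given coordinates and a prescribed rank. In Theorem 4, both are chosen to suit the ellipsoid and the competitor. Lemma 2 constructs them by $n$ eigenvector steps when $G$ and $N$ are positive definite. □

## 4. CONCLUSION

When only the mean and covariance of the noise are specified, the Gauss–Markov theorem survives the removal of both linearity and unbiasedness. Linear estimators attain the exact worst-case trade-off between bias and variance on every ellipsoid, and this property, required in all models and coordinates, characterizes ellipsoids among symmetric convex bodies. The same linearization shows that MV-PURE solves its defining problem among nonlinear estimators with $r$ continuous features. In suitable coordinates it is also minimax on every ellipsoid within a factor $4$ in MSE. The exact trade-off for purely Gaussian noise, and for general convex sets, is not determined here.
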